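# Rule weights are conditional probabilities in complete Bayesian knowledge bases: a short proof without stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian knowledge base (BKB) is a collection of weighted "if-then" rules. Santos, Santos and Shimony proved that if a BKB is stable, assignment complete and probabilistically complete, then the weight of each rule is the conditional probability of its consequent given its antecedent. We give a short proof directly from the definitions. A single lemma shows that forward chaining can always continue with a variable all of whose values have an applicable rule. Firing these rules at random according to their weights then yields the theorem. The proof uses the two completeness assumptions but not stability. This extends the theorem to cyclic dependencies, since an assignment complete BKB turns out to be stable exactly when its graph of random variables is acyclic.

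*Keywords:* Bayesian knowledge bases; Probabilistic semantics; Forward chaining; Stability; Knowledge acquisition

## 1. Introduction

A rule base is assembled one rule at a time. The engineer who attaches a number to a rule usually means it as the probability of the conclusion given the premises. The joint distribution, however, is determined by all the rules together. It is therefore necessary to prove that this distribution gives each number its intended meaning.

For Bayesian networks (BNs) [7] this is standard, because the variables can be generated in one fixed order. The same is true of refinements of BNs that express context-specific independence by trees or rules [1,8]. The Bayesian knowledge bases (BKBs) of Santos and Santos [10] come with no such order. One variable may depend on another in one context, while the dependence is reversed in a second context. Such cycles occur, for example, in BKBs learned from data [14].

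The main semantic result of Santos, Santos and Shimony [12, Theorem 3.13] is that rule weights are conditional probabilities in every BKB that is stable, assignment complete and probabilistically complete. (A preliminary version of that paper is [11].) Their proof, the only earlier one known to us, writes a weight as a ratio of two sums over minimal deductive sets. It converts these into sums over minimal inferences, and then identifies the latter with marginal probabilities. The argument passes through twelve intermediate statements and imports three theorems on the probabilities of inferences [12, Theorems 2.3–2.5].

Our goal is to replace this development by one lemma and one random experiment, with no imported results. The experiment is forward sampling, a familiar idea for BNs [3]. Rosen, Shimony and Santos [9] have used sampling to approximate marginals in cyclic BKBs. Letting the next variable depend on the values drawn so far is also an old idea. It appears in Witsenhausen's configuration-dependent orderings [13] (see also [4]) and, closest to our argument, in the contingent BNs and supportive split trees of Milch and his coauthors [5,6].

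In a contingent BN, each context supplies a whole distribution for a variable. In a BKB, each *value* has its own rules with their own antecedents, and competing weights are only required to sum to at most 1. Our contribution is to observe that the two completeness assumptions nevertheless provide an exact forward sampler, from which the theorem can be read off without stability.

Section 2 gives the definitions. Sections 3.1 and 3.2 contain the proof. Section 3.3, which the proof does not need, examines missing probability mass and the role of stability.

## 2. Bayesian knowledge bases

We use the model of [12]. Each random variable (rv) $A$ has a finite set $r(A)$ of values. An *assignment* is a set of statements $A=a$, with $a\in r(A)$, containing at most one statement for each rv.

**Definition 2.1.** A *conditional probability rule* (CPR) has the form
$$R:\quad A_1=a_1\wedge\cdots\wedge A_{n-1}=a_{n-1}\ \Rightarrow\ A_n=a_n,$$
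where $n\ge 1$ and the rvs are distinct. It carries a weight $P(R)\in[0,1]$. Its left side, the *antecedent* $\operatorname{ant}(R)$, and its right side, the *consequent* $\operatorname{con}(R)$, are regarded as assignments.

Two CPRs are *mutually exclusive* if their antecedents give different values to some rv. They are *consequent-bound* if they are not mutually exclusive and their consequents give different values to the same rv.

**Definition 2.2.** A *BKB* is a finite set $B$ of CPRs such that

- **(B1)** distinct CPRs with the same consequent are mutually exclusive;
- **(B2)** the weights in any set of pairwise consequent-bound CPRs sum to at most 1.

**Notation.** For $S\subseteq B$, let $V(S)$ be the set of statements occurring in $S$, and let $P(S)=\prod_{R\in S}P(R)$. From now on, assignments involve only the rvs occurring in $B$. An assignment is *complete* if it gives a value to all of them.

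**Definition 2.3.** A set $I\subseteq B$ is an *inference* if its CPRs can be listed as $R_1,\dots,R_m$ so that their consequents concern distinct rvs and
$$\operatorname{ant}(R_k)\subseteq\operatorname{con}(R_1)\cup\cdots\cup\operatorname{con}(R_{k-1})\qquad(1\le k\le m).$$
It is *complete* if $V(I)$ is a complete assignment.

In [12], an inference is a set of CPRs in which no rv receives two values, each antecedent statement is the consequent of a CPR in the set, no consequent is repeated, and no statement is its own ancestor. Sorting such a set topologically gives a list as above. Conversely, every such list has these four properties, so the definitions agree.

A complete assignment $X$ has at most one inference $I$ with $V(I)=X$. Indeed, for each statement in $X$, condition (B1) allows at most one CPR with that consequent and with antecedent contained in $X$.

**Definition 2.4.** $B$ is *assignment complete* if every complete assignment $X$ has an inference $I_X$ with $V(I_X)=X$. In that case, for any assignment $T$ we put
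$$p(T)=\sum_{X\supseteq T,\ X\text{ complete}}P(I_X).$$
Such a $B$ is *probabilistically complete* if $\sum_X P(I_X)=1$.

When both conditions hold, $p$ is the joint distribution defined by $B$. It is the only distribution satisfying $p(V(I))=P(I)$ for every complete inference $I$.

## 3. Semantics

### 3.1. Assignment completeness

To draw a value for an rv, we need an applicable CPR for each of its values. The following lemma says that some unassigned rv always meets this requirement.

**Lemma 3.1.** *Let $B$ be assignment complete and let $T$ be an incomplete assignment. There is an rv $A$, unassigned in $T$, such that for every $a\in r(A)$ some CPR in $B$ has consequent $A=a$ and antecedent contained in $T$.*

**Proof.** Otherwise, every unassigned rv has a value for which there is no such CPR. Extend $T$ by these values to a complete assignment $X$. List $I_X$ as in Definition 2.3, and take the first CPR whose consequent is not in $T$. All earlier consequents lie in $T$, so its antecedent lies in $T$. But its consequent is one of the chosen values, a contradiction. $\square$

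### 3.2. Conditional probabilities

We now prove Theorem 3.13 of [12], with the hypothesis of stability omitted.

**Theorem 3.2.** *If $B$ is assignment complete and probabilistically complete, then every $R\in B$ satisfies*
$$p(\operatorname{ant}(R)\cup\operatorname{con}(R))=P(R)\,p(\operatorname{ant}(R)).$$
*In particular, $P(R)=p(\operatorname{con}(R)\mid\operatorname{ant}(R))$ whenever this conditional probability is defined.*

**Proof.** For each incomplete assignment $T$, fix an rv $A_T$ and CPRs $R_{T,a}$, one for each $a\in r(A_T)$, as in Lemma 3.1. Their antecedents all lie in $T$, so they are pairwise consequent-bound. By (B2), their weights sum to at most 1. We may therefore run the following experiment.

> Start with $T=\emptyset$. While $T$ is incomplete, *offer* the CPRs $R_{T,a}$, $a\in r(A_T)$, and *fire* at most one of them: with probability $P(R_{T,a})$, fire $R_{T,a}$ and add $A_T=a$ to $T$. With the remaining probability, abort. Once $T$ is complete, output it.

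Exactly one run outputs a given complete assignment $X$, namely the run that always chooses the value found in $X$. The CPRs it fires form an inference for $X$, which must be $I_X$. Hence
$$\Pr[\text{the output is }X]=P(I_X)=p(X).\tag{1}$$

Fix $R\in B$, with consequent $A=a$. A run offers $R$ at most once, since it treats $A$ at most once. Whatever the history leading to the offer, $R$ then fires with probability $P(R)$. Hence
$$\Pr[R\text{ fires}]=P(R)\,\Pr[R\text{ is offered}].\tag{2}$$

Consider a run with output $X$, and let $T\subseteq X$ be the state at which it treats $A$. If $R=R_{T,a}$, then $\operatorname{ant}(R)\subseteq T\subseteq X$. Conversely, if $\operatorname{ant}(R)\subseteq X$, then $R$ and $R_{T,a}$ have the same consequent and both antecedents lie in $X$, so $R=R_{T,a}$ by (B1). Thus, on this run,
$$\begin{aligned}R\text{ is offered}&\iff\operatorname{ant}(R)\subseteq X,\\ R\text{ fires}&\iff\operatorname{ant}(R)\cup\operatorname{con}(R)\subseteq X.\end{aligned}\tag{3}$$

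By (1) and probabilistic completeness, the experiment aborts with probability 0 and its output has distribution $p$. Substituting (3) into (2) gives the theorem. $\square$

### 3.3. Missing mass and stability

Probabilistic completeness entered only in the last step. Without it, $p$ need not have total mass 1, and the same experiment bounds the error.

**Corollary 3.3.** *Let $B$ be assignment complete and put $\varepsilon=1-\sum_X P(I_X)$. Then $\varepsilon\ge0$, and every $R\in B$ satisfies*
$$\bigl|\,p(\operatorname{ant}(R)\cup\operatorname{con}(R))-P(R)\,p(\operatorname{ant}(R))\,\bigr|\le\varepsilon.$$

**Proof.** By (1), $\varepsilon$ is the probability of aborting. Let $\alpha$ be the probability that $R$ is offered and the run aborts. Let $\beta$ be the probability that $R$ fires and the run aborts. By (1)–(3),
$$p(\operatorname{ant}(R)\cup\operatorname{con}(R))+\beta=P(R)\bigl(p(\operatorname{ant}(R))+\alpha\bigr).$$
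Both $\beta$ and $P(R)\alpha$ lie in $[0,\varepsilon]$, which gives the bound. $\square$

Next we determine what is gained by omitting stability.

**Definition 3.1** ([12, Definition 3.6])**.** A chain $R_1,\dots,R_m$ of CPRs, with $\operatorname{con}(R_i)\subseteq\operatorname{ant}(R_{i+1})$ for $i<m$, is *unstable* if the rv of $\operatorname{con}(R_m)$ occurs in $\operatorname{ant}(R_1)$. A BKB is *stable* if it contains no unstable chain.

The *rv graph* of $B$ has an arc $C\to A$ whenever some CPR has $C$ in its antecedent and $A$ in its consequent. An incomplete stable BKB may have cycles in this graph [12]. An assignment complete one cannot.

**Proposition 3.4.** *An assignment complete BKB is stable if and only if its rv graph is acyclic.*

**Proof.** ($\Leftarrow$) An unstable chain gives a closed directed walk in the rv graph.

($\Rightarrow$) Suppose that $R$ has consequent $A=a$ and has $C=c$ in its antecedent. We claim that for every other $c'\in r(C)$, some CPR with consequent $A=a$ has $C=c'$ in its antecedent. Extend $\operatorname{ant}(R)\cup\operatorname{con}(R)$ to a complete assignment $X$, and change the value of $C$ to $c'$ to obtain $X'$. Let $R'\in I_{X'}$ have consequent $A=a$. Then $R'\ne R$, so the two are mutually exclusive. As $X$ and $X'$ differ only at $C$, the antecedent of $R'$ contains $C=c'$.

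Now let $A_1\to\cdots\to A_m\to A_1$ be a cycle, with indices taken modulo $m$. For each $i$, choose a CPR witnessing the arc into $A_i$, and let $A_i=a_i$ be its consequent. By the claim, there is a CPR $R_i$ with consequent $A_{i+1}=a_{i+1}$ and with $A_i=a_i$ in its antecedent. The chain $R_1,\dots,R_m$ is unstable. $\square$

### 3.4. Discussion

By Proposition 3.4, the hypotheses of [12, Theorem 3.13] force the rv graph to be acyclic, as in a BN. Theorem 3.2 also covers cyclic cases. For an example of the kind familiar from Bayesian multinets [2] and contingent BNs [6], take binary rvs $C,D,E$ and, for all $c,d,e\in\{0,1\}$, the CPRs
$$\begin{gathered}\text{true}\Rightarrow C=c,\\ C=0\Rightarrow D=d,\qquad C=0\wedge D=d\Rightarrow E=e,\\ C=1\Rightarrow E=e,\qquad C=1\wedge E=e\Rightarrow D=d.\end{gathered}$$
Choose any weights that sum to 1 for each fixed antecedent. This BKB is assignment complete and probabilistically complete, so Theorem 3.2 applies. It is not stable, because its rv graph contains $D\to E\to D$.

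For knowledge acquisition, the theorem has the following consequence. Suppose that a CPR and its weight are left untouched while other CPRs are added, deleted or reweighted. In every version of the BKB that satisfies the two completeness conditions and gives the antecedent positive probability, the weight is the intended conditional probability. No stability check is needed for this conclusion. The separate results of [12] on BKBs that are not assignment complete, on completability and on the complexity of weak stability are neither used nor reproved here.

## 4. Conclusions

In an assignment complete and probabilistically complete BKB, random forward chaining generates the joint distribution. A rule is offered exactly when its antecedent holds in the outcome, and an offered rule fires with probability equal to its weight. These facts identify weights with conditional probabilities, whether or not the BKB is stable, and they follow from the definitions and Lemma 3.1 alone.
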